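\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\sf The Size of High-Accuracy Copositive Duals of Robust Quadratic Programs with Non-Polyhedral Product Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chieu, Jeyakumar and Li proved that bounded robust mixed-binary quadratic programs with polyhedral cost uncertainty have gap-free semi-Lagrangian duals, and asked about more general uncertainty sets. We consider box-constrained quadratic programs whose cost uncertainty is a product of $n$ copies of a compact convex semialgebraic set that is not a polytope, such as a disc. We require a dual to depend affinely on the nominal objective and to serve all nominal objectives in a sufficiently large bounded set. For $n$ above an absolute constant, and $\delta$ small in terms of the other data, we prove that a total of $\Theta(n\log(1/\delta))$ nonnegative variables and constraints is necessary and sufficient for a semi-Lagrangian dual with gap $\delta$. The lower bound holds for every such dual built from copositive constraints: their orders $N_j$ must satisfy $\sum_j2^{N_j}\ge\delta^{-\gamma n}$ for an absolute constant $\gamma>0$. We prove the same bounds for an explicit family whose objective varies in one five-dimensional ellipsoid, and for an explicit family with five quadratic equality constraints.

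\medskip
{\bf AMS Classification:} 90C20, 90C26, 90C46, 14P10
\end{abstract}

\section{Introduction}

This paper concerns robust quadratic programs (QPs) of the form
$$(RP)\qquad \min_{x_1,\ldots,x_n\in[-1,1]^k}\ \ \max_{c_1,\ldots,c_n\in U}\ \ q(x)+\sum_{j=1}^n c_j^Tx_j ,$$
where the nominal objective $q$ is a possibly nonconvex quadratic function and $U\subset\R^k$ is nonempty, compact and convex. When $U$ is an ellipsoid, each group of costs is subject to its own ellipsoidal uncertainty.

To dualize such a problem, one first models it by a nonnegative QP
$$(P)\qquad \inf\{f_q(y):\ y\in\R^N_+,\ g_i(y)\le0,\ i=1,\ldots,m\}.$$
Here the quadratic function $f_q$ depends affinely on $q$, and the quadratic functions $g_i$ do not depend on $q$. The semi-Lagrangian dual of this model (Bomze \cite{B15}) is
$$(D)\qquad \sup_{u\in\R^m_+}\ \inf_{y\in\R^N_+}\Big\{f_q(y)+\sum_{i=1}^m u_ig_i(y)\Big\}.$$

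Building on Burer's completely positive reformulation \cite{Bu09}, Chieu, Jeyakumar and Li \cite{CJL} showed that bounded mixed-binary QPs have models for which $(D)$ has {\bf zero duality gap}; see also \cite{BBVP,CDX}. They extended this to polyhedral cost uncertainty, and proposed ellipsoidal and other uncertainty sets for further study. Exact reformulations of more general problems are known over generalized copositive cones \cite{BD12}, but $(D)$ uses only the ordinary copositive cone.

Curved sets can be approximated by small linear or mixed-binary systems, through the construction of Ben-Tal and Nemirovski \cite{BN01} or through binary expansions (see, for example, \cite{BHH}). Combined with \cite{CJL}, this gives a dual of size $O(n\log(1/\delta))$ with gap $\delta$. That route discards all curvature before the copositive cone is used. Since the cone is itself curved, one might expect a better model to be much smaller, or even exact.

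Much is known about the limits of semidefinite formulations. Scheiderer \cite{Sch} proved that some convex semialgebraic sets have none, and lower bounds on their size appear in \cite{LRS,KL,GHR}. These results do not apply to $(D)$. The copositive cone has no semidefinite representation \cite{BKT}, and it gives small formulations of polytopes that are hard for semidefinite programming \cite{Bu09,FMPT}.

We show that, at high accuracy and in large dimension, the route through discretization is optimal up to a constant factor. We measure a dual with copositive constraints of orders $N_1,N_2,\ldots$ by its \emph{weight} $\sum_j2^{N_j}$, and we measure its gap uniformly over a bounded set of nominal objectives (Definition~\ref{def}). Our contributions are as follows. In each of them, $n$ exceeds an absolute constant and $\delta$ is small in terms of the other data.
\begin{itemize}
\item[(i)] Let $U$ be semialgebraic and not a polytope, and let the bound on the nominal data be large enough in terms of $U$. Every copositive dual of $(RP)$ with gap $\delta$ has weight at least $\delta^{-\gamma n}$, where $\gamma>0$ is absolute. The least $N+m$ for which $(D)$ has gap at most $\delta$ is $\Theta(n\log(1/\delta))$. When $U$ is a polytope, $O(n)$ suffices for gap zero.
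\item[(ii)] The same bounds hold for an explicit family of robust QPs in $n$ variables whose uncertainty set is a single five-dimensional ellipsoid, affecting both the quadratic and the linear part of the objective.
\item[(iii)] The same bounds hold for an explicit family of QPs in $n$ variables with box constraints and five quadratic equations. The first two results are deduced from this one.
\end{itemize}

Two ideas in the proof come from semidefinite lower bounds. One is Scheiderer's use of a nonnegative form that is not a sum of squares, placed at a point where the formulation is smooth \cite{Sch}. The other is that of Lee, Raghavendra and Steurer, who test a formulation against a signed density and replace one of its factors by a simpler one \cite{LRS}. The difficulty specific to copositivity is that a constraint of order $N$ can switch between $2^N$ supports, each in use only on a very thin set. We show that if the weight is small, then one of these sets contains a smooth patch of small codimension. On that patch, copositivity behaves like positive semidefiniteness. A random family of isotropic subspaces allows the signed test to be carried out inside the patch, wherever the patch lies.

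Section 2 defines copositive duals and gives the construction behind the upper bounds. Section 3 proves the lower bound for five quadratic constraints. Section 4 applies it to robust optimization. Section 5 contains the technical lemmas, and Section 6 lists open questions.

\section{Copositive Duals of QPs and Their Weight}

Let $S$ be a nonempty compact subset of a Euclidean space and let $\varphi$ be continuous on $S$. For a quadratic function $q$, put
$$\val(q)=\min_{x\in S}\{q(x)+\varphi(x)\}.$$
In a robust problem, $\varphi$ is the worst-case perturbation of the objective. We call $q$ \emph{$K$-bounded} if its nonconstant coefficients lie in $[-K,K]$. A constant term of $q$ is simply added to both the primal and the dual value. A symmetric matrix $M$ is \emph{copositive} if $w^TMw\ge0$ for all $w\ge0$.

\begin{definition}[{\bf Copositive duals}]\label{def}
A {\bf copositive dual} is a family of programs
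$$\val^*(q)=\sup_u\{\ell(q,u):\ M_j(q,u)\mbox{ is copositive for all }j\},$$
where $u$ ranges over a Euclidean space, $\ell$ is affine in $(q,u)$, and the finitely many $M_j$ are affine maps into the symmetric matrices of orders $N_j$. Its {\bf weight} is $\sum_j2^{N_j}$. Its {\bf $K$-gap} is the supremum of $|\val(q)-\val^*(q)|$ over all $K$-bounded $q$.
\end{definition}

The coefficients are arbitrary real numbers, and weak duality is not assumed. Some uniformity in $q$ is unavoidable, since a dual designed for a single objective could simply record its optimal value.

\begin{example}{\bf (Semi-Lagrangian duals)}\label{ex:semi}
A quadratic function is nonnegative on $\R^N_+$ exactly when its homogenized matrix is copositive. Hence $(D)$ is the problem of maximizing $u_0$ subject to $u_1,\ldots,u_m\ge0$ and copositivity of the matrix of $f_q+\sum_i u_ig_i-u_0$; see \cite{B15}. A linear inequality is a copositive constraint of order one, so the weight is $2^{N+1}+2m$. A lower bound $W$ on the weight therefore gives $N+m\ge\log_2W-1$. It also gives $N\ge\log_2W-2$ unless $m>W/4$.
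\end{example}

\begin{example}{\bf (Grid search)}
For a fine finite net $S'\subset S$, maximize $u_0$ subject to $u_0\le q(x)+\varphi(x)$ for all $x\in S'$. This dual has a small gap and only constraints of order one. A lower bound must therefore account for the number of constraints as well as their orders.
\end{example}

\subsection*{Duals from binary expansions}

We use the following case of \cite[Theorem 3.1]{CJL}; see also \cite[Theorem 3]{CDX}. Consider a feasible problem
$$\min\{f(y):\ y\ge0,\ a_j^Ty=b_j\ \mbox{for all }j,\ y_i\in\{0,1\}\ \mbox{for }i\in I\}$$
whose linear constraints define a bounded set and imply $y_i\le1$ for $i\in I$. Write the binary conditions as $y_i(y_i-1)=0$, add the equations $(a_j^Ty)^2=b_j^2$, and split each equation into two inequalities. Then the semi-Lagrangian dual has zero gap for every quadratic $f$.

Any mixed-binary linear system with explicit bounds on all variables takes this form after shifting variables and adding slacks. Its \emph{size}, the number of variables plus constraints, grows by at most a constant factor. It remains to approximate nonlinear functions by such systems. The method is standard.

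\begin{proposition}\label{prop:upper}{\bf (Logarithmic-size models)}
Let $f:[-1,1]^k\to\R$ be continuous and semialgebraic, and let $0<\delta<1/2$. There is a bounded mixed-binary linear system of size at most $C(f)\log(1/\delta)$, in variables that include $(p,t)\in[-1,1]^k\times\R$, such that every $p$ extends to a solution and every solution satisfies $|t-f(p)|\le\delta$.
\end{proposition}

\begin{proof}
The graph of $f$ is closed, so it has the form $\bigcup_i\bigcap_j\{g_{ij}\ge0\}$ for finitely many polynomials $g_{ij}$ \cite[Theorem 2.7.2]{BCR}. It is therefore the projection of the zero set of $\Phi=\prod_i\sum_j(g_{ij}(p,t)-s_{ij})^2$ in a suitable compact box on which $s_{ij}\ge0$. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $|t-f(p)|\le C|\Phi|^{\beta}$ on this box, for some $\beta>0$.

Evaluate $\Phi$ by a fixed sequence of additions and multiplications. After rescaling, each product is $aa'$ with $a,a'\in[0,1]$. Write $a=\sum_{i=1}^b2^{-i}a_i+e$ with $a_i\in\{0,1\}$ and $0\le e\le2^{-b}$, and replace the product by $\sum_i2^{-i}a_ia'$. Each $a_ia'$ is described exactly by four linear inequalities. The computed value differs from $\Phi$ by at most $C_02^{-b}$.

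Require the computed value to have absolute value at most $C_02^{-b}$. Then every zero of $\Phi$ is feasible, and every feasible point has $|\Phi|\le2C_02^{-b}$. A choice $b=O(\log(1/\delta))$ suffices.
\end{proof}

\section{Duality Gaps of QPs with Five Quadratic Constraints}

Fix an integer $d\ge1600$ and put $D=10d+5$. Write $x\in\R^D$ as $x=(\xi_i,\eta_i)_{i=1}^5$ with $\xi_i\in\R^{d+1}$ and $\eta_i\in\R^d$. Consider
$$(P_d)\qquad\min\big\{q(x,z):\ x\in[0,1]^D,\ \ z_i=\|\xi_i\|^2-\|\eta_i\|^2,\ i=1,\ldots,5\big\}.$$
We denote by $z(x)$ the vector determined by the five equations.

\begin{theorem}\label{thm:core}{\bf (Optimal size for five quadratic constraints)}
Let $d\ge1600$, and let $\delta>0$ be sufficiently small in terms of $d$. Every copositive dual of $(P_d)$ with $1$-gap at most $\delta$ has weight at least $\delta^{-d/5000}$. Some model of size $O(d\log(1/\delta))$ has a semi-Lagrangian dual with $1$-gap at most $\delta$.
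\end{theorem}

\noindent{\bf Notation.} In this section and in Section 5, constants $C$ depend only on $d$. The number $\rho$ is the reciprocal of an integer and is sufficiently small in terms of $d$. We write $a\lesssim b$ for $a\le C(\log(1/\rho))^Cb$, and we put
$$r=\rho^{57},\qquad\kappa=\rho^{d/2}.$$

\noindent{\bf A signed average.} The Horn form
$$H(\zeta)=(\zeta_1+\cdots+\zeta_5)^2-4(\zeta_1\zeta_2+\zeta_2\zeta_3+\zeta_3\zeta_4+\zeta_4\zeta_5+\zeta_5\zeta_1)$$
is nonnegative on $\R^5_+$, but $H(t_1^2,\ldots,t_5^2)$ is not a sum of squares of polynomials; see \cite{HN} and \cite[Example 3.4]{BKT}. Sums of squares of polynomials of degree at most $d$ form a closed cone, so a linear functional separates this quartic from them. Add a small multiple of Gaussian integration, normalize, and express the functional as a combination of point evaluations. We obtain a finite set $T\subset\R^5$ and real numbers $\nu_t$, $t\in T$, such that
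\begin{equation}\label{eq:nu}
\sum_t\nu_t=1,\qquad \sum_t\nu_tH(t_1^2,\ldots,t_5^2)=-h_0<0,\qquad\sum_t\nu_tp(t)^2>0
\end{equation}
for every nonzero polynomial $p$ of degree at most $d$.

\medskip
\noindent{\bf Isotropic subspaces.} For an orthogonal matrix $R$ of order $d+1$, define
$$G_Rx=\big(R^T\xi_i-(\eta_i,0)\big)_{i=1}^5\in\R^{5(d+1)}.$$
All five forms $z_i(x)$ vanish on $\ker G_R$, and $I\preceq G_RG_R^T\preceq2I$. Let $\Pi_R$ be the orthogonal projection onto $\ker G_R$, and let $dR$ be the Haar probability measure. For $t\in\R^5$ put $\iota t=(t_ie_{d+1})_{i=1}^5$, where $e_{d+1}$ is the last unit vector. Let $\mathcal P$ be the compact set of pairs $a=(R,b)$ with $b=(b_i)_{i=1}^5\in\R^{5(d+1)}$ and $\|b\|\le2\sqrt D+1$.

Call a tuple of matrices copositive if each of its members, or \emph{blocks}, is copositive. Its weight is defined as before. The main step says that a certain signed average of copositive tuples is nearly copositive somewhere.

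\begin{theorem}\label{thm:avg}{\bf (Signed averages of copositive matrices)}
Let $M$ be a continuous map from $\mathcal P$ to the copositive tuples with given block orders, of weight at most $\rho^{-d/8}$. Put
$$F(x)=\int\sum_{t\in T}\nu_t\,M(R,\,G_Rx-r\iota t)\,dR,\qquad x\in[0,1]^D.$$
Then there are $a_1,\ldots,a_L\in\mathcal P$, with $L\le\rho^{-d/8}$, and $x\in[0,1]^D$ such that $F(x)+\kappa\sum_lM(a_l)$ is copositive.
\end{theorem}

We first deduce Theorem~\ref{thm:core} from this statement.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
For the upper bound, apply Proposition~\ref{prop:upper} to each of the $D$ squares, with accuracy $\delta/C$. Then use the gap-free dual of the resulting mixed-binary QP.

For the lower bound, take a dual of weight $W$ and $1$-gap at most $\delta$. Let $1/\rho=\lfloor\delta^{-1/570}\rfloor$, so that $\delta\le r^{10}$. Since $8\cdot570<5000$, it suffices to prove $W+2>\rho^{-d/8}$. Suppose that this fails.

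For $a=(R,b)\in\mathcal P$, write the $i$th component of $G_Rx-b$ as $(g_i,\tau_i)\in\R^d\times\R$, and define the quadratic function
$$q_a(x,z)=H(\zeta)+r^{-5}\sum_{i=1}^5\|g_i\|^2,\qquad\zeta_i=z_i-2\xi_i^TRb_i+\|b_i\|^2 .$$
At a feasible point,
$$\zeta_i=\|R^T\xi_i-b_i\|^2-\|\eta_i\|^2=\tau_i^2+2\eta_i^Tg_i+\|g_i\|^2 .$$
Thus $H(\zeta)\ge-C\|g\|$ on the feasible set, and $\val(q_a)\ge-Cr^5$. Moreover,
\begin{equation}\label{eq:test}
q_a(x,z(x))=r^4H(t_1^2,\ldots,t_5^2)\qquad\mbox{when }a=(R,\,G_Rx-r\iota t).
\end{equation}

The coefficients of $q_a$ have absolute value at most $Cr^{-5}$. Put $\vartheta=\vartheta_0r^5$, where $\vartheta_0>0$ is a small constant depending on $d$. Each $\vartheta q_a$ is $1$-bounded, so it has a dual feasible point of value at least $-C_1\vartheta r^5$. Choose such points on a fine finite net of $\mathcal P$, and interpolate with a continuous partition of unity. By convexity, we obtain a continuous family of dual feasible pairs $(\tilde q_a,u_a)$ such that $\ell(\tilde q_a,u_a)\ge-C_1\vartheta r^5$ and all coefficients of $\tilde q_a-\vartheta q_a$ have absolute value at most $\vartheta r^5$.

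Let $M(a)$ consist of the blocks $M_j(\tilde q_a,u_a)$ and the scalar block $\ell(\tilde q_a,u_a)+C_1\vartheta r^5$. Its weight is $W+2$. Take $a_l$ and $x$ from Theorem~\ref{thm:avg}, write $a(R,t)=(R,G_Rx-r\iota t)$, and put
$$(\bar q,\bar u)=\frac1{1+\kappa L}\Big[\int\sum_t\nu_t\,(\tilde q_{a(R,t)},u_{a(R,t)})\,dR+\kappa\sum_l(\tilde q_{a_l},u_{a_l})\Big].$$
This is an affine combination. The conclusion of Theorem~\ref{thm:avg} therefore says that $(\bar q,\bar u)$ is dual feasible and that $\ell(\bar q,\bar u)\ge-C_1\vartheta r^5$.

If $\vartheta_0$ is small enough, then $\bar q$ is $1$-bounded. Also $\kappa L\le\rho^{3d/8}\le r^{10}$. From \eqref{eq:nu} and \eqref{eq:test} we get
$$-C_1\vartheta r^5\le\val^*(\bar q)\le\bar q(x,z(x))+r^{10}\le\vartheta(-h_0r^4+Cr^5).$$
This is impossible for small $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The span of $M(\mathcal P)$ has dimension $L\le\rho^{-d/8}$, because $N(N+1)/2\le2^N$. We may assume $L\ge1$. Choose a basis $M(a_1),\ldots,M(a_L)$ with the largest absolute determinant. By Cramer's rule, $M(a)=\sum_l\alpha_l(a)M(a_l)$ with continuous functions $\alpha_l$ satisfying $|\alpha_l|\le1$. Put $\bar M=\sum_lM(a_l)$. In every block,
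\begin{equation}\label{eq:dom}
0\le w^TM(a)w\le w^T\bar Mw\qquad(w\ge0,\ a\in\mathcal P).
\end{equation}
Suppose that $F(x)+\kappa\bar M$ fails to be copositive for every $x\in[0,1]^D$.

\medskip
\emph{Step 1. On a small cube, $F$ is close to a polynomial.}
We have $F=\sum_lf_lM(a_l)$, where
$$f_l(x)=\int\sum_t\nu_t\,\alpha_l(R,\,G_Rx-r\iota t)\,dR$$
is continuous on $[0,1]^D$. Put $d'=\lfloor(d-1)/2\rfloor$. Extend $\alpha_l$ by zero outside $\mathcal P$. By Lemma~\ref{lem:smooth}, the norm of $f_l$ in the Sobolev space $H^{d'}((0,1)^D)$ is at most $C$.

Divide the unit cube into cubes of side $\rho^{50}$. On one of them, the mean of $\sum_l\|\nabla^{d'}f_l\|^2$ is at most $CL$. Parametrize that cube by $X(y)=x_0+\rho^{50}y$, $y\in[0,1]^D$. The Poincar\'e inequality gives polynomials $p_l$ of degree less than $d'$ with
\begin{equation}\label{eq:sob}
\sum_l\|f_l\circ X-p_l\|^2_{H^{d'}((0,1)^D)}\le CL\rho^{100d'}\le\rho^{49d}.
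\end{equation}
Put $P(y)=\sum_lp_l(y)M(a_l)$ and $E(y)=\max_l|f_l(X(y))-p_l(y)|$. In every block,
\begin{equation}\label{eq:err}
\big|w^T\big(F(X(y))-P(y)\big)w\big|\le E(y)\,w^T\bar Mw\qquad(w\ge0).
\end{equation}
By \eqref{eq:sob}, $E\le\kappa/2$ on at least half of the unit cube. On that set, the polynomial tuple $A(y)=P(y)+\frac\kappa2\bar M$ is not copositive.

\medskip
\emph{Step 2. One support occurs on a large set.}
We recall a classical argument (cf.\ \cite{CHL}). If a matrix $A$ is not copositive, minimize $w^TAw$ over the standard simplex, and choose a minimizer with minimal support $I$. Then $A_Iw_I=\mu\one$ with $\mu<0$, where $A_I$ is the principal submatrix. If $A_Iv=0$ with $v\ne0$, then $\one^Tv=0$, and moving along $v$ gives a minimizer with smaller support. Hence $A_I$ is invertible and $-A_I^{-1}\one>0$.

There are at most $\rho^{-d/8}$ choices of a block and a support. For one such choice, the polynomial vector
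$$\omega(y)=-\det(A_I(y))\,{\rm adj}(A_I(y))\,\one$$
is therefore positive on a set $\Omega=\{y\in(0,1)^D:\omega(y)>0\}$ of volume at least $\rho^{d/8}/2$. From now on, restrict all matrices to this block and support. Their order $N=|I|$ satisfies $2^N\le\rho^{-d/8}$. Thus $N\lesssim1$ and $\deg\omega\lesssim1$.

On $\Omega$ we have $\omega^TA\omega=-(\det A)^2\,\one^T\omega<0$. We also have $\omega^T\bar M\omega>0$, since otherwise every $\omega^TM(a_l)\omega$ would vanish, and so would $\omega^TA\omega$. The vector $w=\omega/(\omega^T\bar M\omega)^{1/2}$ satisfies
\begin{equation}\label{eq:neg}
w>0,\qquad w^T\bar Mw=1,\qquad w^TPw<-\kappa/2\qquad\mbox{on }\Omega.
\end{equation}

\medskip
\emph{Step 3. An average over a smooth patch is negative.}
Apply Lemma~\ref{lem:patch}. After a permutation of coordinates, it gives an integer $c\le d/8$, a ball $B\subset\R^{D-c}$ of radius $\rho^3$, and a map
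$$\Psi(s)=(y_0+\lambda s,\psi(s))\in\Omega\qquad(s\in B),\qquad\lambda\gtrsim\rho .$$
Writing $w(s)$ for $w(\Psi(s))$, it also gives a set $\mathcal W\subset w(\Omega)$ that contains every $w(s)$ and satisfies \eqref{eq:ratio}. Finally, it gives an expansion $w(s)=\sum_i\phi_i(s)v_i$ with at most $N$ terms and $v_i\in\mathcal W$. The functions $\Psi$ and $\phi_i$, and their derivatives up to order $d+2$, are $\lesssim1$ in norm.

Let $s_0$ be the centre of $B$, and let $\beta B$ denote the concentric ball of radius $\beta\rho^3$. Choose a smooth function $0\le\chi\le1$, supported in $\frac12B$ and equal to one on $\frac14B$, whose derivatives of order $j\le d+1$ are at most $C\rho^{-3j}$. Write $\langle f\rangle=\int\chi^2f\big/\int\chi^2$.

Since $d'>c/2$, the Sobolev embedding theorem applies in the last $c$ coordinates. Together with \eqref{eq:sob} and the continuity of the $f_l$, it gives
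$$\int_{(0,1)^{D-c}}\ \sup_{y''}E(y',y'')^2\,dy'\le C\rho^{49d}.$$
The ball $y_0+\lambda B$ has volume $\gtrsim\rho^{4D}=\rho^{40d+20}$. Hence $\langle E\circ\Psi\rangle\lesssim\rho^{4d}$. By \eqref{eq:err} and \eqref{eq:neg},
\begin{equation}\label{eq:upper}
\big\langle w(s)^TF(X(\Psi(s)))\,w(s)\big\rangle\le-\kappa/4 .
\end{equation}

\medskip
\emph{Step 4. The same average is nearly nonnegative.}
The left side of \eqref{eq:upper} equals $\int\mathcal I(R)\,dR$, where
$$\mathcal I(R)=\sum_t\nu_t\big\langle w(s)^TM\big(R,\,G_RX(\Psi(s))-r\iota t\big)w(s)\big\rangle .$$
By \eqref{eq:dom}, $|\mathcal I(R)|\le C$.

Let $V$ be the orthogonal complement of the range of the Jacobian $\Psi'(s_0)$. It has dimension $c$. Call $R$ \emph{good} if $\|\Pi_Rv\|\ge\rho$ for all unit vectors $v\in V$. The unit sphere of $V$ has a $\rho$-net with at most $(3/\rho)^c$ points. By Lemma~\ref{lem:random}, the matrices that are not good have measure at most $C\rho^{d-1-c}\le C\rho^{7d/8-1}$.

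Fix a good $R$. The smallest angle between $V$ and $(\ker G_R)^\perp$ has sine at least $\rho$. Thus each vector $G_R^T\mu$ has distance at least $\rho\|\mu\|$ from $V$. All singular values of $\Psi'(s_0)$ are at least $\lambda$, so
$$\|\Psi'(s_0)^TG_R^T\mu\|\ge\lambda\rho\|\mu\|\qquad\mbox{for all }\mu .$$
Let $\pi(s)$ be the coordinates, in an orthonormal basis, of the orthogonal projection of $s$ onto $\ker(G_R\Psi'(s_0))$. Put
$$\Gamma(s)=(G_R\Psi(s),\pi(s)).$$
The square matrix $\Gamma'(s_0)$ has least singular value $\gtrsim\rho^2$, while $\|\Gamma'(s)-\Gamma'(s_0)\|\lesssim\rho^3$ on $B$. Hence $\Gamma$ is a diffeomorphism of $B$ onto its image. For $s\in\frac34B$, that image contains a ball of radius $\gtrsim\rho^5$ about $\Gamma(s)$. Differentiating the inverse shows that its derivatives of order $j$ are $\lesssim\rho^{-2(2j-1)}$, for $1\le j\le d+2$.

For $s\in\frac34B$, and for $t$ in a fixed ball about the origin that contains $T$, define
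$$s_t=\Gamma^{-1}\big(\Gamma(s)+\rho^7(\iota t,0)\big),\qquad J_t(s)=\det\frac{\partial s_t}{\partial s}.$$
Then $\|s_t-s\|\lesssim\rho^5$, and $s\mapsto s_t$ maps $\frac34B$ diffeomorphically onto a set containing $\frac12B$. For $1\le j\le d+1$, the $t$-derivatives of order $j$ of $s_t$ are $\lesssim\rho^{3j+2}$, and those of $\partial s_t/\partial s$ are $\lesssim\rho^{3j-2}$. The latter matrix is the identity at $t=0$, so $|J_t-1|\lesssim\rho$.

Since $r=\rho^{50}\rho^7$, we have $G_RX(\Psi(s_t))-r\iota t=G_RX(\Psi(s))$. Changing variables separately for each $t\in T$ gives
\begin{equation}\label{eq:change}
\mathcal I(R)\int\chi^2=\int_{\frac34B}\ \sum_t\nu_t\,\chi(s_t)^2J_t(s)\ w(s_t)^TM\big(R,G_RX(\Psi(s))\big)w(s_t)\,ds .
\end{equation}
The copositive matrix in this sum no longer depends on $t$.

By the chain rule, the $t$-derivatives of order $j\le d+1$ of $\chi(s_t)J_t(s)^{1/2}\phi_i(s_t)$ are $\lesssim\rho^j$. Apply Taylor's theorem to these functions. For fixed $s$, the vector $\chi(s_t)J_t(s)^{1/2}w(s_t)$ is then a polynomial of degree at most $d$ in $t$, plus a combination of the $v_i$ whose coefficients have absolute sum $\lesssim\rho^{d+1}$. Lemma~\ref{lem:local} applies to the integrand of \eqref{eq:change}, by \eqref{eq:dom} and \eqref{eq:neg}. It gives $-\mathcal I(R)\lesssim\rho^{2d+2}$.

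Altogether, $-\int\mathcal I(R)\,dR\lesssim\rho^{2d+2}+\rho^{7d/8-1}$. This contradicts \eqref{eq:upper}, because $\kappa=\rho^{d/2}$.
\end{proof}

\section{Application to Robust QPs}

We now return to $(RP)$. Its worst-case term is $\varphi(x)=\sum_jh(x_j)$, where $h(p)=\max_{c\in U}c^Tp$ is the support function of $U$.

\begin{theorem}\label{thm:robust}{\bf (Robust QPs: polyhedral and non-polyhedral uncertainty)}
There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for every nonempty compact convex semialgebraic set $U\subset\R^k$.
\begin{itemize}
\item[{\rm(i)}] If $U$ is a polytope, then $(RP)$ has a model of size at most $C(U)\,n$ whose semi-Lagrangian dual has zero gap for every $q$.
\item[{\rm(ii)}] Suppose that $U$ is not a polytope. Let $K$ be sufficiently large in terms of $U$, let $n\ge n_0$, and let $\delta>0$ be sufficiently small in terms of $U$, $K$ and $n$. Then every copositive dual of $(RP)$ with $K$-gap at most $\delta$ has weight at least $\delta^{-\gamma n}$. Some model of size at most $C(U)\,n\log(1/\delta)$ has a semi-Lagrangian dual with $K$-gap at most $\delta$.
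\end{itemize}
In case {\rm(ii)}, the least size of such a model is therefore $\Theta(n\log(1/\delta))$, and no copositive dual has $K$-gap zero.
\end{theorem}

\begin{proof}
Part (i) follows as in \cite[Section 4]{CJL}. Replace $h(x_j)$ by a bounded variable $t_j$ with $t_j\ge c^Tx_j$ for each vertex $c$ of $U$, and use the result recalled in Section 2. The upper bound in (ii) follows in the same way from Proposition~\ref{prop:upper}, applied to $h$ with accuracy $\delta/n$. For the lower bound, we simulate $(P_d)$ inside $(RP)$.

\medskip
\emph{A cubic and a quartic term.} The function $h$ is analytic on a dense open semialgebraic set, which has finitely many components. If its Hessian vanished there, then $\nabla h$ would take finitely many values, and $U$ would be their convex hull. So there are a point $p_0$ at which $h$ is analytic and a vector $e$ such that
$$f(\tau)=h(p_0+\tau e)=\sum_jf_j\tau^j\qquad\mbox{has }f_2>0.$$
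By homogeneity we may take $p_0\in(-1,1)^k$. Homogeneity also gives
$$h(p_0+\tau(e+\lambda p_0))=(1+\lambda\tau)f\big(\tau/(1+\lambda\tau)\big).$$
The coefficients of $\tau^3$ and $\tau^4$ are $f_3-\lambda f_2$ and $f_4-2\lambda f_3+\lambda^2f_2$. Fix $\lambda$ so large that the first is nonzero and the second is positive. Put $e'=e+\lambda p_0$ and
$$g(\tau)=\min_{p\in[-1,1]^k}\big\{h(p)+\mu\|p-p_0-\tau e'\|^2\big\}.$$
For large $\mu$ and small $\tau$, the minimizer is the solution near $p_0$ of $p+\nabla h(p)/(2\mu)=p_0+\tau e'$. The value is $h(p)+\|\nabla h(p)\|^2/(4\mu)$. By the implicit function theorem, this value is analytic in $(\tau,1/\mu)$, and it equals $h(p_0+\tau e')$ at $1/\mu=0$. We can thus fix $\mu$ so that
$$g(\tau)=g_2(\tau)+a\tau^3+b\tau^4+O(|\tau|^5),\qquad\deg g_2\le2,\quad a\ne0,\quad b>0.$$

Choose real $\alpha,\beta$ with $2b\alpha^4=1$ and $3a\beta^3=-1$. For $x,y\in[-1,1]$ and small $\varepsilon>0$, define five linear functions
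$$\tau_{1,2}=\pm\varepsilon^3\alpha x,\qquad\tau_{3,4}=\varepsilon^4\beta(y\pm x),\qquad\tau_5=-2^{1/3}\varepsilon^4\beta y .$$
Since $(y+x)^3+(y-x)^3-2y^3=6x^2y$, we have
\begin{equation}\label{eq:parab}
\sum_{l=1}^5(g-g_2)(\tau_l)+\varepsilon^{12}y^2=\varepsilon^{12}(y-x^2)^2+O(\varepsilon^{15}).
\end{equation}

\medskip
\emph{A variable in $[0,1]$.} As $U$ is not a point, there is $p^*\in\{-1,1\}^k$ with $h(p^*)+h(-p^*)>0$. Choose $c^*\in U$ with $(c^*)^Tp^*=h(p^*)$, and put
$$\sigma(p)=p^Tp^*/k,\qquad\psi(p)=h(p)-(c^*)^Tp+\|p-\sigma(p)p^*\|^2 .$$
Then $\psi-h$ is quadratic, $\psi\ge0$, and $\psi$ vanishes on the segment $[0,p^*]$. When $\sigma(p)<0$, Lipschitz continuity gives
$$h(p)-(c^*)^Tp\ge\big(h(p^*)+h(-p^*)\big)|\sigma(p)|-C\|p-\sigma(p)p^*\| .$$
The left side is also nonnegative. It follows that $\psi(p)\ge c_0\min\{\sigma(p),0\}^2$ on $[-1,1]^k$, for some $c_0>0$.

\medskip
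\emph{The simulation.} Put $d=\lfloor(n-35)/70\rfloor$, so that $7D\le n$. Choose $n_0$ so that $d\ge1600$. For each $j\le D$, reserve seven of the $n$ groups of variables, and call them $p_j,p_j',p_{j1},\ldots,p_{j5}$. Put $x_j=\sigma(p_j)$, $y_j=\sigma(p_j')$ and $\tau_{jl}=\tau_l(x_j,y_j)$. Let $\hat z(y)$ be the linear map obtained from $z(x)$ by replacing each $x_j^2$ with $y_j$.

To a $1$-bounded objective $q$ of $(P_d)$, associate the nominal objective
\begin{align*}
q'={}&\sum_j\big[(\psi-h)(p_j)+(\psi-h)(p'_j)+\varepsilon^{12}y_j^2\big]\\
&+\sum_{j,l}\big[\mu\|p_{jl}-p_0-\tau_{jl}e'\|^2-g_2(\tau_{jl})\big]+\varepsilon^{13}q(x,\hat z(y)).
\end{align*}
The map $q\mapsto q'$ is affine. At $\varepsilon=0$, the function $q'$ is separable over the groups. Hence, for small $\varepsilon$, it is $K$-bounded with $K$ depending only on $U$.

Minimize $q'+\varphi$ over the $p_{jl}$ and over the unused groups. By \eqref{eq:parab}, the result is
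$$\beta_0+\sum_j\big[\psi(p_j)+\psi(p_j')+\varepsilon^{12}(y_j-x_j^2)^2\big]+\varepsilon^{13}q(x,\hat z(y))+O(\varepsilon^{15}),$$
where $\beta_0$ is a constant. Here and below, implied constants may depend on $U$ and $n$.

Let $\Delta$ be the distance from $(x,y)$ to the set on which $x\in[0,1]^D$ and $y_j=x_j^2$ for all $j$. The sum over $j$ is at least a positive constant times $\varepsilon^{12}\Delta^2$, and it can be made zero at every point of that set. Also $q(x,\hat z(y))\ge\val_{P_d}(q)-O(\Delta)$. Therefore
$$\val_{RP}(q')=\beta_0+\varepsilon^{13}\val_{P_d}(q)+O(\varepsilon^{14}).$$

Given a dual of $(RP)$ with $K$-gap at most $\delta$, take $\varepsilon=\delta^{1/14}$. Then $q\mapsto\varepsilon^{-13}(\val^*(q')-\beta_0)$ is a copositive dual of $(P_d)$ with the same weight and with $1$-gap $O(\delta^{1/14})$. Theorem~\ref{thm:core} gives the lower bound for a suitable absolute $\gamma$. The last assertion follows from Example~\ref{ex:semi} and by letting $\delta\to0$.
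\end{proof}

When the uncertainty also affects the quadratic part of the objective, five uncertain parameters are enough. With the notation of Section 3, consider
$$(RE_d)\qquad\min_{x\in[0,1]^D,\ z\in[-1,1]^5}\ \ \max_{v\in\R^5,\ \|v\|\le1}\ \ q(x,z)+\sum_{i=1}^5v_i\Big(z_i-\frac{\|\xi_i\|^2-\|\eta_i\|^2}{d+1}\Big).$$

\begin{theorem}\label{thm:ell}{\bf (One five-dimensional ellipsoid)}
Let $d\ge1600$, and let $\delta>0$ be sufficiently small in terms of $d$. Every copositive dual of $(RE_d)$ with $1$-gap at most $\delta$ has weight at least $\delta^{-d/6000}$. The least size of a model whose semi-Lagrangian dual has $1$-gap at most $\delta$ is $\Theta(d\log(1/\delta))$.
\end{theorem}

\begin{proof}
The worst-case term is $\|z-z(x)/(d+1)\|$. Choose $\varepsilon=\varepsilon(d)>0$ so that, for every $1$-bounded $q$, the function $q'(x,z)=\varepsilon q(x,(d+1)z)$ is $1$-bounded and is $1$-Lipschitz in $z$ on the box. The worst-case term is then an exact penalty, and $\val_{RE_d}(q')=\varepsilon\val_{P_d}(q)$. A dual of $(RE_d)$ with gap $\delta$ thus yields a dual of $(P_d)$ with the same weight and with gap at most $\delta/\varepsilon$. Theorem~\ref{thm:core} gives the lower bound.

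For the upper bound, apply Proposition~\ref{prop:upper} to the $D$ squares and, after scaling, to the norm on $\R^5$.
\end{proof}

\begin{remark}\label{rem:one}
A single ellipsoid that affects only the costs behaves differently. Its worst-case term $\|Qx\|$ is within $\delta/2$ of the minimum of $(\|Qx\|^2/\tau+\tau)/2$ over $O(1/\delta)$ values $\tau\in\{\delta,2\delta,\ldots\}$. Each $\tau$ gives a box-constrained QP with a gap-free dual. Maximizing a common lower bound on these dual objectives gives a copositive dual of weight $O(1/\delta)$, for fixed dimension and $Q$. In that case the exponent of $1/\delta$ does not grow with the dimension.
\end{remark}

\section{Appendix: Technical Lemmas}

We keep the notation of Section 3.

\medskip
\noindent{\large\bf Random isotropic subspaces.} The second lemma below is a version of the classical $L^2$ smoothing estimate for plane transforms (cf.\ \cite{Str}). We prove it for the family used here.

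\begin{lemma}\label{lem:random}{\bf (Small projections are rare)}
For every unit vector $v\in\R^D$ and every $\theta>0$, the set of $R$ with $\|\Pi_Rv\|\le\theta$ has measure at most $C\theta^{d-1}$.
\end{lemma}

\begin{proof}
We may assume $\theta\le1/20$. Choose a component $(\xi_i,\eta_i)$ of $v$ of norm at least $1/\sqrt5$. The corresponding component of $\ker G_R$ is $\{(R(\eta,0),\eta):\eta\in\R^d\}$. Thus $\|\Pi_Rv\|\le\theta$ implies that the vector of the first $d$ coordinates of $R^T\xi_i$ is within $\sqrt2\,\theta$ of $-\eta_i$. This forces $\|\xi_i\|\ge1/6$.

The vector $R^T\xi_i$ is uniform on a sphere in $\R^{d+1}$. Its first $d-1$ coordinates are therefore uniform in the ball of radius $\|\xi_i\|$ in $\R^{d-1}$. The probability is at most $(6\sqrt2\,\theta)^{d-1}$.
\end{proof}

\begin{lemma}\label{lem:smooth}{\bf (Smoothing)}
Let $\alpha(R,b)$ be a bounded Borel function with compact support, and put $f(x)=\int\alpha(R,G_Rx)\,dR$. If $2d'\le d-1$, then $\|f\|_{H^{d'}((0,1)^D)}\le C\|\alpha\|_{L^2}$.
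\end{lemma}

\begin{proof}
Let $g$ be smooth and compactly supported in $(0,1)^D$. The push-forward of $g\,dx$ under $G_R$ has Fourier transform $\mu\mapsto\hat g(G_R^T\mu)$. Let $\mathfrak m$ be the image of $dR\,d\mu$ under $(R,\mu)\mapsto G_R^T\mu$. The Cauchy--Schwarz inequality and Plancherel's theorem give
$$\Big|\int fg\Big|^2\le C\|\alpha\|_{L^2}^2\int|\hat g|^2\,d\mathfrak m .$$

The range of $G_R^T$ meets the unit ball about a point $v$ only if $\|\Pi_Rv\|\le1$. The preimage of that ball has volume at most $C$. By Lemma~\ref{lem:random}, the ball has $\mathfrak m$-measure at most $C(1+\|v\|)^{1-d}$.

Fix a smooth compactly supported function $\beta$ equal to one on the cube. Then $g=g\beta$, so $|\hat g|^2\le C|\hat g|^2*|\hat\beta|$. Since $\hat\beta$ decays rapidly,
$$\int|\hat g|^2\,d\mathfrak m\le C\int|\hat g(v)|^2(1+\|v\|)^{1-d}\,dv .$$
Apply these estimates to a partial derivative $\partial g$ of any order at most $d'$. We get $|\int f\,\partial g|\le C\|\alpha\|_{L^2}\|g\|_{L^2}$, which is the assertion.
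\end{proof}

\noindent{\large\bf Copositivity near a positive vector.} The next lemma is the sense in which a copositive matrix behaves locally like a positive semidefinite one.

\begin{lemma}\label{lem:local}{\bf (Local positivity)}
There is $\theta_0>0$, depending only on $d$, with the following property. Let $A$ be copositive of order $N$. Let $\mathcal W$ be a set of positive vectors with $w^TAw\le1$ for all $w\in\mathcal W$, and with
\begin{equation}\label{eq:ratio}
|w_i/w'_i-1|\le\theta_0/\sqrt N\qquad(w,w'\in\mathcal W,\ 1\le i\le N).
\end{equation}
For $t\in T$, let $w_t\in\mathcal W$ and $\chi_t\in\R$ satisfy $\chi_tw_t=p(t)+e_t$. Here $p$ is a vector polynomial of degree at most $d$, and each $e_t$ is a linear combination of elements of $\mathcal W$ whose coefficients have absolute sum at most $\varepsilon$. Then
$$\sum_t\nu_t\,\chi_t^2\,w_t^TAw_t\ge-C\varepsilon^2 .$$
\end{lemma}

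\begin{proof}
Choose $t^*$ to maximize $|\chi_t|$. After a positive diagonal scaling we may assume $w_{t^*}=\one$. Put
$$\beta=\one^TA\one\in[0,1],\qquad \Delta(w)=\sum_i(w_i-w_1)^2,\qquad Q(w)=w^TAw+\beta\Delta(w).$$

We claim that $Q$ is positive semidefinite. Write $w=w_1\one+v$ and put $\mu=\|v\|_\infty$. The function $\tau\mapsto(\tau\one+v)^TA(\tau\one+v)$ is a quadratic with leading coefficient $\beta$. By copositivity, it is nonnegative for $|\tau|\ge\mu$. On $[-\mu,\mu]$ it is therefore at least $\beta(\tau^2-\mu^2)\ge-\beta\Delta(w)$. This proves the claim.

Take $\theta_0\le1/2$. On $\mathcal W$ we have $\Delta\le4\theta_0^2$ and $Q\le2$. Hence $Q(e_t)\le2\varepsilon^2$. Since $Q$ is a sum of squares of linear forms, \eqref{eq:nu} gives
$$\sum_t\nu_tQ(p(t))\ge c_0\sum_tQ(p(t)),$$
where $c_0>0$ depends only on $d$. Using the Cauchy--Schwarz inequality for $Q$ to absorb the cross terms, we obtain
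$$\sum_t\nu_tQ(\chi_tw_t)\ge\frac{c_0}4\sum_tQ(\chi_tw_t)-C\varepsilon^2\ge\frac{c_0}4\chi_{t^*}^2\beta-C\varepsilon^2 .$$
On the other hand, $\beta\sum_t\nu_t\Delta(\chi_tw_t)\le4\theta_0^2\chi_{t^*}^2\beta\sum_t|\nu_t|$. Subtract this inequality, and choose $\theta_0$ with $16\theta_0^2\sum_t|\nu_t|\le c_0$.
\end{proof}

\noindent{\large\bf Smooth patches in semialgebraic sets.} The last two lemmas are in the spirit of the Yomdin--Gromov parametrization theorem (see \cite{BiN}). We need only one patch, and we give a direct proof.

Call a semialgebraic set in at most $C$ variables \emph{simple} if it is described by sign conditions on $\lesssim1$ polynomials of degree $\lesssim1$. Call a function simple if its graph is simple. We use three known facts.
\begin{itemize}
\item With a fixed total number of variables, quantifier elimination increases the number and degrees of the polynomials only polynomially \cite[Chapter 14]{BPR}. Hence projections and smooth loci of simple objects are simple, as are partial derivatives of bounded order. A projection of a simple set also has a simple section, given by the usual first-order rule of taking midpoints.
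\item A semialgebraic function on an open set is analytic outside a set of lower dimension \cite{BCR}.
\item For $\lambda\le1$, the points of the unit cube within distance $\lambda$ of the zero set of a nonzero polynomial of degree $\lesssim1$ have volume $\lesssim\lambda$ \cite{Won}. The boundary of a simple set lies in such a zero set. So a simple subset of the unit cube of volume at least $1/4$ contains a closed cube of side $\gtrsim1$.
\end{itemize}

\begin{lemma}\label{lem:reg}{\bf (Relative derivative bounds)}
Let $Y\subset[0,1]^k$, $k\le D$, be simple, with volume at least $1/2$. Given $\lesssim1$ simple functions on $Y$, there is a closed cube in $Y$ of side $\gtrsim1$ on which each given function $f$ is $C^{d+2}$ and satisfies $|\partial^\alpha f|\lesssim|f|$ for $|\alpha|\le d+2$.
\end{lemma}

\begin{proof}
We begin with one variable. Suppose that $f$ is $C^1$ and $|f'|>\Lambda|f|>0$ on an interval of length $\lambda$. Suppose also that $\sum_{j=0}^\Delta a_j(\tau)f(\tau)^j=0$ there, where $2\le\Delta\lesssim1$ and the polynomials $a_j$ have degree at most $\Delta$ and are not all zero. We claim that $\lambda\lesssim1/\Lambda$.

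The nonzero $a_j$ have at most $\Delta(\Delta+1)$ complex roots in total. So there is a subinterval of length $\lambda'\gtrsim\lambda$ at distance at least $\lambda'$ from all of them. On it, $|a_j'/a_j|\le\Delta/\lambda'$. If $\Lambda\le4\Delta/\lambda'$, the claim follows. Otherwise, for distinct $i,j$ with $a_i,a_j\ne0$, the function
$$\log|a_if^i|-\log|a_jf^j|$$
has derivative of absolute value at least $\Lambda/2$. It lies in $[-\log\Delta,\log\Delta]$ on a set of length at most $4(\log\Delta)/\Lambda$. The terms $a_jf^j$ sum to zero, so at every point the two largest in absolute value differ by a factor of at most $\Delta$. Hence $\lambda'\le4(\Delta+1)^2(\log\Delta)/\Lambda$, which proves the claim.

Remove a simple null set from $Y$ so that the remaining set is open and all given functions are $C^{d+2}$ on it. Let $f$ be one of them, or one of their derivatives of order at most $d+1$. On a line parallel to the $i$th axis, $f$ is simple and so satisfies an equation of the above kind. On that line, the set $\{|\partial_if|>\Lambda|f|\}$ consists of $\lesssim1$ points and $\lesssim1$ intervals on which $f\ne0$. By the claim and Fubini's theorem, this set has volume $\lesssim1/\Lambda$.

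For a suitable $\Lambda\lesssim1$, removing all these sets leaves a simple set of volume at least $1/4$. Any cube inside it satisfies the required inequalities.
\end{proof}

\begin{lemma}\label{lem:patch}{\bf (A patch of small codimension)}
Let $N\lesssim1$, and let $\omega_1,\ldots,\omega_N$ and $\omega_0$ be polynomials on $\R^D$ of degree $\lesssim1$. Suppose that
$$\Omega=\{y\in(0,1)^D:\omega_1(y)>0,\ldots,\omega_N(y)>0\}$$
has volume at least $\rho^{d/8}/2$, and that $\omega_0>0$ on $\Omega$. Put $w=(\omega_1,\ldots,\omega_N)/\sqrt{\omega_0}$. Then, after a permutation of coordinates, there are an integer $0\le c\le d/8$, a ball $B\subset\R^{D-c}$ of radius $\rho^3$, a map $\Psi(s)=(y_0+\lambda s,\psi(s))$ from $B$ to $\Omega$ with $\rho\lesssim\lambda\le1$, and a set $\mathcal W$ such that:
\begin{itemize}
\item[{\rm(a)}] $w(\Psi(B))\subset\mathcal W\subset w(\Omega)$, and $\mathcal W$ satisfies \eqref{eq:ratio};
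\item[{\rm(b)}] $w(\Psi(s))=\sum_i\phi_i(s)v_i$, with at most $N$ terms and $v_i\in\mathcal W$;
\item[{\rm(c)}] the $C^{d+2}$ norms of $\Psi$ and of the $\phi_i$ on $B$ are $\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $J\subset\{1,\ldots,D\}$, let $\Omega_J$ be the projection of $\Omega$ onto the coordinates in $J$, with $\vol\Omega_\emptyset=1$. Choose $J$ to maximize $\rho^{D-|J|}\vol\Omega_J$, and put $c=D-|J|$. Then $\rho^c\ge\vol\Omega\ge\rho^{d/8}/2$. As $c$ is an integer and $\rho$ is small, $c\le d/8$. Maximality also gives
$$\vol\Omega_{J\setminus\{i\}}\le\rho^{-1}\vol\Omega_J\qquad(i\in J).$$

A line parallel to a coordinate axis meets the simple set $\Omega_J$ in $\lesssim1$ intervals. Translating one coordinate at a time, we find that the points $y\in\Omega_J$ with $y+e\notin\Omega_J$ have volume $\lesssim\rho^{-1}\|e\|_\infty\vol\Omega_J$. Choose $\lambda$ with $\rho\lesssim\lambda\le1$ so that this volume is at most $\frac12\vol\Omega_J$ for all $e\in[0,\lambda]^J$. Averaging over $e$ and $y$ gives a point $y_0$ for which
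$$Y=\{s\in[0,1]^J:y_0+\lambda s\in\Omega_J\}$$
has volume at least $1/2$. Choose a simple map $\psi$ with $\Psi(s)=(y_0+\lambda s,\psi(s))\in\Omega$ for all $s\in Y$.

Apply Lemma~\ref{lem:reg} to the coordinates of $\psi$ and of $w\circ\Psi$. On the resulting cube, $\Psi$ has $C^{d+2}$ norm $\lesssim1$, and each $\log(w_i\circ\Psi)$ has Lipschitz constant $\lesssim1$. Since $N\lesssim1$, we can pass to a closed subcube $Y'$ of side $\gtrsim1$ such that $\mathcal W=w(\Psi(Y'))$ satisfies \eqref{eq:ratio}.

Choose a basis $v_1,v_2,\ldots\in\mathcal W$ of the span of $\mathcal W$ with the largest absolute determinant. The coordinates $\phi_i$ of $w\circ\Psi$ in this basis satisfy $|\phi_i|\le1$ on $Y'$. Each is a polynomial divided by $\sqrt{\omega_0}$ and composed with $\Psi$, so each is simple. Rescale $Y'$ and apply Lemma~\ref{lem:reg} to the $\phi_i$. This gives a subcube of side $\gtrsim1$ on which their $C^{d+2}$ norms are $\lesssim1$. For small $\rho$, it contains a ball of radius $\rho^3$.
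\end{proof}

\section{Conclusion and Future Work}

For products of a semialgebraic uncertainty set, the polyhedral case treated in \cite{CJL} is the only one in which box-constrained robust QPs of every dimension have gap-free copositive duals that are affine in the nominal objective. In every other case, in large dimension and at high accuracy, the optimal model has size $\Theta(n\log(1/\delta))$. Discretizing first and then applying the gap-free dual of a mixed-binary QP attains this order.

We have not tried to optimize the constants. The proof needs very large dimensions and gives no useful estimate of how small $\delta$ must be. It would be valuable to know whether the lower bound already holds when $\delta$ is an inverse power of $n$. The smallest model for a single ellipsoid of costs also remains undetermined: Remark~\ref{rem:one} shows that a bound on the weight cannot give order $n\log(1/\delta)$ there as $\delta\to0$. Finally, we do not know whether fewer than five quadratic equations suffice in Theorem~\ref{thm:core}.

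\end{document}
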